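\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rd}{RD}
\DeclareMathOperator{\ru}{RU}
\DeclareMathOperator{\ulp}{ulp}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\alg}[1]{\textnormal{\texttt{#1}}}

\title{Exact Addition Errors under Every Rounding Mode\\ in Saturating P3109 Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The draft IEEE P3109 standard lets every operation select a rounding mode and clamp its result to the finite range. Chang, Park, Lim, and Nagarakatte proved that, with such saturation, \alg{FastTwoSum} returns the exact error of an addition under all rounding modes, provided that the sum overflows, the operands are ordered by exponent, and the format is signed.

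This paper obtains the same guarantee without any of these three hypotheses, using longer algorithms. For every P3109 format, we give a fixed sequence of saturating additions and subtractions that maps any two finite values to a faithful sum and its exact error, however each operation is rounded. We also bound the optimal length of such a sequence. Let $P$ be the precision and $2^N$ the ratio of the largest to the smallest spacing of the format. The optimal length is $\Theta(N)$ for signed formats with $N\ge 2P$. For unsigned formats it is $\Theta(1+\min(P,N))$, except at $P=2$, where it is $\Theta(1+\sqrt N)$. Saturation is essential: with IEEE-754 overflow, no sequence of any length works in a signed format with $N>P$. The lower bounds allow the rounding mode to vary between operations. For overflowing sums alone, seven operations (nine in unsigned formats) suffice for operands in either order.
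\end{abstract}

\section{Introduction}
\label{sec:intro}

The draft IEEE P3109 standard~\cite{p3109,novel} describes signed and unsigned floating-point formats for machine learning, with precisions as low as one bit. Each operation carries a rounding mode, which can be nearest, directed, round-to-odd, or stochastic. It also carries a saturation mode, which can clamp out-of-range results. Accurate computation in such narrow formats relies on \emph{error-free transformations} (EFTs), which replace $a$ and $b$ by a rounded sum $s$ and a correction $t$ with $s+t=a+b$. The classical EFTs, \alg{FastTwoSum}~\cite{dekker} and \alg{TwoSum}~\cite{moller,knuth}, are designed for round-to-nearest. Under other modes, the error of the sum need not even be representable.

In their Lean formalization of P3109, Chang et al.~\cite[Theorem~12]{flops} identified a situation in which the modes do not matter. Suppose that (i) the exponent of $a$ is at least that of $b$, (ii) $a+b$ overflows and is clamped, and (iii) the format is signed. Then \alg{FastTwoSum} returns the exact overflow error, whichever rounding mode each of its three operations uses. Hypothesis (ii) confines the theorem to the ends of the range, and hypothesis (i) is needed even there. In the signed extended 8-bit format with precision $4$, the largest finite value is $224$. On the input $(2^{-10},224)$, \alg{FastTwoSum} returns $t=0$ or $t=16$, although the error is $2^{-10}$.

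\textbf{Robust error-free transformations}. We show that saturation yields exact errors for \emph{all} finite inputs and formats. A \emph{robust EFT} is a fixed sequence of saturating additions and subtractions, possibly involving constants, that returns a faithful sum and its exact error for all finite inputs and all rounding choices (Definition~\ref{def:robust}). It has no branches, comparisons, or access to encodings. Let $\Len(f)$ be the least number of operations of a robust EFT for the format $f$. Let $P$ be the precision and $2^N$ the ratio of the largest to the smallest spacing of $f$. With $W$ exponent bits, $2^W-5\le N\le 2^W-2$.

\begin{theorem}[Exact Error Computation for All Inputs]\label{thm:main}
Every P3109 format $f$ has a robust EFT. Moreover:
\begin{enumerate}
\item[(a)] If $f$ is signed, then $\Len(f)\le 3(N+P)+22$. If also $N>P$, then $\Len(f)\ge (N-P+1)/3$. In particular, $\Len(f)=\Theta(N)$ when $N\ge 2P$.
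\item[(b)] If $f$ is unsigned and $P\ne2$, then $\min(P,N)\le\Len(f)\le 6\min(P,N)+24$.
\item[(c)] If $f$ is unsigned and $P=2$, then $\sqrt{N/8}-1\le\Len(f)\le 21\lceil\sqrt N\,\rceil+30$.
\end{enumerate}
\end{theorem}

We remove the hypotheses in turn. Dropping the ordering is cheap: seven operations compute every overflow error in a signed format, and nine do so in an unsigned one (Section~\ref{sec:overflow}). Dropping the overflow hypothesis necessarily costs more than a constant number of operations (Section~\ref{sec:signed}). It also requires saturation, since with IEEE-754 overflow no algorithm of this kind exists for signed formats with $N>P$. The signed construction extends from two operands to $n$. Finally, we treat unsigned formats, which were left to future work in~\cite{flops} (Section~\ref{sec:unsigned}). All our proofs are conventional ones and have not been mechanized.

\section{Background}
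\label{sec:background}

\textbf{Finite values}. We only add and subtract, so we may rescale each format to make its smallest positive value equal to $1$. Put
\[
\G=\{m2^e : m,e\in\Z,\ |m|<2^P,\ e\ge0\},\qquad P\ge1 .
\]
The finite values form the set $\F=\G\cap[-M,M]$ in a signed format and $\F=\G\cap[0,M]$ in an unsigned one, where $M\in\G$ and $M\ge2$. Our proofs hold for every such $M$, so the placement of the special encodings plays no role.

A \emph{gap} is the interval between two consecutive values. Its length is a power of two, and its endpoints are multiples of its length. Moving away from zero, each gap is as long as the previous one or twice as long. For $j\ge1$, the positive gaps of $\G$ of length $2^j$ tile $[2^{P+j-1},2^{P+j}]$. The gap below $M$ has length $2^N$. We write $R=N+P$, so that $2^N\le M\le2^R$, and $M>2^{R-1}$ if $N\ge1$.

In P3109, the largest finite value has encoding $2^{W+P-1}-d$ with $d\in\{1,2,3\}$~\cite{flops}. The gap between the encodings $n$ and $n+1$ has length $2^{\max(\lfloor n/2^{P-1}\rfloor-1,\,0)}$. This gives $2^W-5\le N\le2^W-2$.

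For $y\in\G$, let $\ulp(y)$ be the length of the gap of $\G$ just above $|y|$. Then $|y|<2^P\ulp(y)$, and every element of $\G$ of magnitude at least $|y|$ is a multiple of $\ulp(y)$.

\textbf{Projection}. A P3109 operation rounds its real result faithfully to $\G$ and then saturates it. Under \alg{SatFinite} and \alg{SatPropagate}, a finite result is clamped to $[\min\F,M]$~\cite{flops,novel}. In particular, a negative result becomes $0$ in an unsigned format. We assume one of these two saturation modes everywhere except in Theorem~\ref{thm:nosat}.

For a real $r$, let $\bar r$ be $r$ clamped to $[\min\F,M]$, and put
\[
\Pi(r)=\{\rd(\bar r),\ru(\bar r)\},
\]
where $\rd$ and $\ru$ round down and up. Every rounding mode projects $r$ to an element of $\Pi(r)$. We write $x\oplus y$ and $x\ominus y$ for arbitrary elements of $\Pi(x+y)$ and $\Pi(x-y)$, chosen afresh at each operation. We will use the following standard facts, the third of which is Sterbenz's lemma~\cite{sterbenz}.

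\begin{lemma}[Basic Properties]\label{lem:basic}
Let $x,y\in\F$.
\begin{enumerate}
\item[(a)] If $r\ge x$, then every element of $\Pi(r)$ is at least $x$. The same holds with both inequalities reversed.
\item[(b)] For $k\ge0$, a multiple of $2^k$ of magnitude at most $2^{P+k}$ lies in $\G$. In particular, so does a multiple of $\ulp(y)$ of magnitude at most $|y|$.
\item[(c)] If $0\le y\le x\le2y$, then $x-y\in\F$.
\item[(d)] If $0\le 2y\le x$, then $x\ominus y\ge x/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definitions, and (c) follows from (b). In (d), if $x$ is even, then $x/2\in\F$ and (a) applies. If $x$ is odd, then $x<2^P$, so the subtraction is exact.
\end{proof}

Since $2x\in\G$, the doubling $x\oplus x$ always returns $2x$ clamped to the range. In a signed format, projection preserves the sign of an integer, by (a) applied to $0$ and $\pm1$.

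\section{Robust Addition Algorithms}
\label{sec:model}

We use branch-free algorithms in the style of Kornerup et al.~\cite{kornerup}, but leave the rounding of every operation unspecified.

\begin{definition}[Robust EFT]\label{def:robust}
An \emph{addition algorithm} of length $L$ is a fixed sequence of $L$ operations $\oplus$ and $\ominus$. Each operand is an input, a constant from $\F$, or an earlier result, and some of these values are designated as outputs. An \emph{execution} chooses, for each operation in turn, an element of $\Pi(r)$, where $r$ is the real result of that operation. The algorithm is a \emph{robust EFT} if, for all $a,b\in\F$, every execution returns $s$ and $t$ with
\[
s\in\Pi(a+b)\qquad\text{and}\qquad t=a+b-s .
\]
\end{definition}

Every execution arises from some assignment of $\rd$ and $\ru$ to the operations. Robustness is therefore the same as correctness under every assignment of rounding modes to operations, which is the setting of~\cite[Definition~6]{flops}. Our algorithms thus work under any mixture of modes, including all variants of stochastic rounding. Our lower bounds use this freedom, and do not apply to algorithms designed for one fixed deterministic mode. They do apply to algorithms that succeed with probability one under ideal stochastic rounding, where every execution has positive probability.

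We next describe the error of a single addition. In the absence of overflow, part (a) below is~\cite[Lemma~2.5]{bgm}; see also~\cite[Lemma~7]{flops}. Part (b) underlies the overflow results in~\cite{flops,odd}. We include proofs that cover saturation and all $P\ge1$.

\begin{lemma}[Error of One Addition]\label{lem:one}
Let $x,y\in\F$ with $|x|\ge|y|$, let $s\in\Pi(x+y)$, and put $\delta=x+y-s$.
\begin{enumerate}
\item[(a)] $s-x\in\F$.
\item[(b)] If $|x+y|>M$, then $\delta\in\F$.
\item[(c)] If the format is signed and $\delta\notin\F$, then $x\in\Pi(x+y)$ and $|s-x|>|y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume $x\ge0$.

(a) If $y\ge0$, then $x\le s\le 2x$. If $y<0$ and $2|y|\le x$, then $x/2\le s\le x$ by Lemma~\ref{lem:basic}(d). In both cases Lemma~\ref{lem:basic}(c) gives $s-x\in\F$. If $y<0$ and $2|y|>x$, the same lemma shows that $x+y\in\F$, so $s-x=y$.

(b) Here $s=M$ and $0<\delta\le y$. The numbers $x$, $y$, and $M$ are multiples of $\ulp(y)$, so Lemma~\ref{lem:basic}(b) applies.

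(c) By (b), the sum $x+y$ lies strictly inside a gap of $\F$, say of length $\gamma$. It is a multiple of $\eta=\ulp(y)$ but not of $\gamma$, so $\gamma>\eta$. Hence $s$ and $\delta$ are multiples of $\eta$. Since $|\delta|<\gamma\le M$ and $\delta\notin\F$, Lemma~\ref{lem:basic}(b) gives $\gamma>|\delta|>2^P\eta$. Thus $\gamma\ge2^{P+1}\eta>2|y|$, and the adjacent gaps are longer than $|y|$. As $x$ is at distance $|y|$ from $x+y$, it is an endpoint of the gap containing $x+y$. Finally, $s\ne x$, since otherwise $\delta=y\in\F$. Therefore $|s-x|=\gamma>|y|$.
\end{proof}

\section{Analysis of Overflow with Unordered Operands}
\label{sec:overflow}

The usual way to avoid ordering the operands is \alg{TwoSum}. Our algorithm differs from it by one doubling.

\begin{definition}[\alg{OverflowSum}]\label{def:overflow}
Given $a,b\in\F$, compute
\[
s\leftarrow a\oplus b,\qquad p\leftarrow s\ominus a,\qquad q\leftarrow p\oplus p,\qquad c\leftarrow s\ominus q,\qquad u\leftarrow a\ominus c .
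\]
Return $s$ and $t$, where $t\leftarrow u\oplus(b\ominus q)$ in a signed format, and $t\leftarrow\bigl(u\oplus(b\ominus q)\bigr)\ominus(q\ominus b)$ in an unsigned format.
\end{definition}

Taking $q=p$ in the signed version gives \alg{TwoSum}, which is not sufficient. On the unscaled example $(2^{-10},224)$ of Section~\ref{sec:intro} under $\rd$, it computes $p=208$, $c=16$, $u=-16$, and $t=0$. The doubling repairs this: whenever $p$ can be inexact, $q$ saturates and the error in $p$ disappears.

\begin{theorem}[Exact Overflow Error without Ordering]\label{thm:overflow}
Let $a,b\in\F$ with $|a+b|>M$. Every execution of \alg{OverflowSum} returns $t=a+b-s$. It takes seven operations in a signed format and nine in an unsigned format.
\end{theorem}

\begin{proof}
By symmetry, assume $a+b>M$. Then $a,b>0$ and $s=M$, and $\delta=a+b-M\in\F$ by Lemma~\ref{lem:one}(b). We claim that
\begin{equation}\label{eq:overflow}
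u+(b-q)=\delta\qquad\text{and}\qquad |b-q|\in\F .
\end{equation}

If $2a\le M$, then $p\ge M/2$ by Lemma~\ref{lem:basic}(d). Hence $q=M$, $c=0$, and $u=a$. Since $b>M/2$, Lemma~\ref{lem:basic}(c) gives $M-b\in\F$, and \eqref{eq:overflow} follows.

If $2a>M$, then $p=M-a$ exactly and $q=2M-2a<M$. The number $M-q=2a-M$ is a multiple of $\ulp(a)$ in $(0,a]$. So $c=2a-M$ and $u=M-a$, which gives the first half of \eqref{eq:overflow}. Both $2M$ and $2a$ are elements of $\G$ larger than $b$, so $q$ is a multiple of $\ulp(b)$. Moreover, $0\le q<2b$, so $|b-q|\le b$. Lemma~\ref{lem:basic}(b) gives the second half.

By \eqref{eq:overflow}, the last two operations of the signed version are exact. In the unsigned version, one of $b\ominus q$ and $q\ominus b$ equals $|b-q|$ and the other equals $0$, and again $t=\delta$.
\end{proof}

\section{Analysis of Signed Formats}
\label{sec:signed}

We now allow arbitrary finite inputs. Throughout this section, the format is signed.

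\subsection{Exact Errors for All Inputs}

Priest~\cite{priest} obtained an EFT for faithful arithmetic by using branches. He orders the operands, computes a candidate error, tests it, and returns the operands themselves if the test fails. We follow this plan, and let saturation make both decisions. Let $\alg{Sign}(v)$ be the result of doubling $v$ a total of $R$ times, and put
\[
\alg{Mask}(v,g)=\bigl((v\oplus g)\oplus g\bigr)\ominus g .
\]

\begin{lemma}[Tests and Masks]\label{lem:mask}
Let $v\in\F$. In every execution, $\alg{Sign}(v)=M\operatorname{sgn}(v)$, $\alg{Mask}(v,0)=v$, and $\alg{Mask}(v,\pm M)=0$.
\end{lemma}

\begin{proof}
The first claim holds because $2^R|v|\ge M$ when $v\ne0$. The second is immediate. For the third, $v\oplus M\ge0$, so $(v\oplus M)\oplus M=M$. The case $g=-M$ is symmetric.
\end{proof}

\begin{definition}[\alg{SignedSum}]
Given $a,b\in\F$, compute the outputs $s$ and $t$ as follows.
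\begin{align*}
s_0&\leftarrow a\oplus b, & g&\leftarrow \alg{Sign}(s_0)\oplus\alg{Sign}(a\ominus b),\\
a'&\leftarrow\alg{Mask}(a,g), & b'&\leftarrow\alg{Mask}(b,g),\\
x&\leftarrow(a\ominus a')\oplus b', & y&\leftarrow(b\ominus b')\oplus a',\\
z&\leftarrow s_0\ominus x, & t_0&\leftarrow y\ominus z,\\
h&\leftarrow\alg{Sign}\bigl((t_0\oplus z)\ominus y\bigr), & z'&\leftarrow\alg{Mask}(z,h),\\
s&\leftarrow x\oplus z', & t&\leftarrow y\ominus z'.
\end{align*}
\end{definition}

\begin{theorem}[Robust Signed EFT]\label{thm:signed}
\alg{SignedSum} is a robust EFT of length $3R+22$ that uses no constants. It returns $s=s_0$ whenever $a+b-s_0\in\F$.
\end{theorem}

\begin{proof}
The six lines take $2R+3$, $6$, $4$, $2$, $R+5$, and $2$ operations.

We have $g\in\{0,\pm M\}$, with $g=0$ exactly when $\operatorname{sgn}(a+b)=-\operatorname{sgn}(a-b)$. If $g=0$, then $a^2-b^2\le0$ and $(x,y)=(b,a)$. Otherwise $a^2-b^2\ge0$ and $(x,y)=(a,b)$. In both cases $|x|\ge|y|$. By Lemma~\ref{lem:one}(a), $z=s_0-x$. Hence $t_0\in\Pi(\delta)$, where $\delta=y-z=a+b-s_0$.

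If $\delta\in\F$, then $t_0=\delta$ and $t_0\oplus z=y$. Thus $h=0$ and $z'=z$, which gives $(s,t)=(s_0,\delta)$.

If $\delta\notin\F$, then $x\in\Pi(a+b)$ and $|z|>|y|$ by Lemma~\ref{lem:one}(c). Lemma~\ref{lem:one}(a), applied to the operands $-z$ and $y$ with rounded sum $t_0$, shows that $t_0\oplus z$ is exact. The argument of the last \alg{Sign} is therefore a projection of $t_0+z-y=t_0-\delta$, which is a nonzero integer. Thus $h=\pm M$ and $z'=0$, which gives $(s,t)=(x,y)$.
\end{proof}

The algorithm thus keeps the machine sum $s_0$ whenever any EFT could keep it. In particular, it returns the exact overflow error on all inputs covered by~\cite[Theorem~12]{flops}.

\subsection{Lower Bounds}

Away from saturation, the output of an addition algorithm is an affine function of its inputs plus a fixed linear combination of its rounding errors. We can choose the sign of each error. The next lemma turns this observation into an obstruction. To handle large constants, it allows some operations to be held at fixed values.

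Assume $N>P$. The \emph{test inputs} are the three pairs $(a,b)$ with $a=2^{2P}$ and $b\in\{0,1,2^{P+1}\}$. Suppose that some operations are marked as \emph{frozen}, each with an assigned value in $\F$. A partial execution on a test input is \emph{conforming} if every frozen operation in it returns its assigned value.

\begin{lemma}[Affine Obstruction]\label{lem:affine}
Suppose that, whenever a conforming partial execution reaches an operation with real result $r$, the assigned value lies in $\Pi(r)$ if the operation is frozen, and $|r|\le M$ otherwise. Then the algorithm is not a robust EFT.
\end{lemma}

\begin{proof}
The gap above $a$ has length $2^{P+1}$. A robust EFT must return $s=a$ for $b=0$ and $s=a+2^{P+1}$ for $b=2^{P+1}$. For $b=1$ it must return $s=a$, because the other neighbor has the error $1-2^{P+1}\notin\F$. No affine function of $b$ takes these three values.

In a conforming execution, write the result of each unfrozen operation $k$ as its real result plus an error $\varepsilon_k$. Substituting repeatedly, and treating frozen results as constants, gives
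\[
s=\ell(b)+\sum_k w_k\varepsilon_k .
\]
The affine function $\ell$ and the integers $w_k$ depend neither on $b$ nor on the execution. Round each unfrozen operation $k$ up if $w_k\ge0$ and down otherwise. By hypothesis, this yields a conforming execution with $w_k\varepsilon_k\ge0$ for all $k$, so $s\ge\ell(b)$. The opposite choices give $s\le\ell(b)$. A robust EFT returns the same $s$ in both executions. The three required values would therefore be values of $\ell$, a contradiction.
\end{proof}

\begin{theorem}[Signed Lower Bound]\label{thm:lower}
If $N>P$, every robust EFT has length $L\ge(N-P+1)/3$. If it uses no constants, then $L\ge N-P$.
\end{theorem}

\begin{proof}
First suppose that there are no constants and $L<N-P$. On the test inputs, induction shows that the real and rounded results of operation $k$ have magnitude at most $2^{2P+k}\le2^{R-1}<M$. Lemma~\ref{lem:affine} then applies with no frozen operations, a contradiction.

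Now allow constants, and suppose that $3L+P-1<N$. We process the operations in order and decide which to freeze. For operation $k$, we also construct an interval $J_k$ of length at most $8^k2^{P+1}$ that contains its result in every conforming partial execution. Constants and the input $a$ have one-point intervals, and $b$ has the interval $[0,2^{P+1}]$.

The real result of operation $k$ lies in the sum or difference $I$ of two earlier intervals. The length $|I|$ is at most $2\cdot8^{k-1}2^{P+1}=2^{3k+P-1}<2^N$.

If $I$ contains no element of $\F$, then $\Pi$ is constant on $I$. If $I\cap\F=\{c\}$, then $c\in\Pi(r)$ for all $r\in I$. In either case, a single value is a valid projection of every point of $I$. We freeze the operation at this value and let $J_k$ be that point.

Otherwise, we leave the operation unfrozen. Let $y_1<y_2$ be the extreme elements of $I\cap\F$, and put $d=y_2-y_1$. The interval $I$ contains neither $M$ nor $-M$, since it would then contain a whole gap of length $2^N$. Hence $I\subset(-M,M)$. Let $J_k$ consist of $[y_1,y_2]$, the gap below $y_1$, and the gap above $y_2$. If $y_1\ge0$, these two gaps have lengths at most $d$ and $2d$. The case $y_2\le0$ is symmetric. If $y_1<0<y_2$, their lengths are at most $2|y_1|$ and $2y_2$. In all cases, $|J_k|\le4d\le4|I|\le8^k2^{P+1}$.

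This marking satisfies the hypothesis of Lemma~\ref{lem:affine}, again a contradiction.
\end{proof}

Theorems~\ref{thm:signed} and~\ref{thm:lower} prove Theorem~\ref{thm:main}(a). The same obstruction shows that the construction cannot be carried over to IEEE-754 arithmetic.

\begin{theorem}[Necessity of Saturation]\label{thm:nosat}
Let $N>P$, and let operations follow the IEEE-754 rules for overflow and non-finite operands. No addition algorithm returns a faithful sum and its exact error for all $a,b\in\F$ with $|a+b|\le M$ under every assignment of $\rd$ and $\ru$ to its operations.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Adding or subtracting a non-finite operand gives a non-finite result. Hence, on the test inputs, every value on which $s$ depends is finite under every assignment. In IEEE-754 arithmetic, $\rd(r)\le r\le\ru(r)$ holds for every real $r$, including those out of range. The proof of Lemma~\ref{lem:affine} therefore applies to these operations, with none frozen.
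\end{proof}

For example, Theorem~\ref{thm:nosat} covers binary16, binary32, and binary64, for which $(P,N)$ is $(11,29)$, $(24,253)$, and $(53,2045)$.

\subsection{More than Two Operands}

The tests and masks of Lemma~\ref{lem:mask} also give the exact error of a sum of any number of terms, even if partial sums would overflow. The error may now require several words.

\begin{corollary}[Exact Error of an $n$-Term Sum]\label{cor:many}
Let $n\ge2$ and $m=n+\lceil R/P\rceil$. Every signed format has an addition algorithm with constants, of length $O(nR^2+n\log n)$, with the following property. Given $a_1,\dots,a_n\in\F$ with real sum $S$, every execution returns the saturated round-to-nearest-even value $s$ of $S$, together with $t_1,\dots,t_m\in\F$ such that $\sum_i t_i=S-s$.
\end{corollary}

\begin{proof}
Represent true by $M$ and false by $0$. Then $M\ominus g$ is negation and $g\oplus g'$ is disjunction, so a Boolean circuit can be evaluated with $O(1)$ operations per gate. The truth value of $v\ge0$ is $M\oplus\alg{Sign}(v)$. With $v'=\alg{Mask}(v,g)$, the value $(v\ominus v')\ominus v'$ is $v$ if $g$ is true and $-v$ otherwise. We can therefore remove and attach signs.

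To read the binary digits of $v\ge0$, let $c$ run through the powers of two in $\F$ in decreasing order. Compute the truth value $g$ of $v\ominus c\ge0$, and set $v\leftarrow v\ominus\alg{Mask}(c,M\ominus g)$. Each step starts with $0\le v<2c$, so the update is exact by Lemma~\ref{lem:basic}(c). This costs $O(R^2)$ per input. Conversely, we assemble an element of $\F$ from its digits by adding masked powers of two in decreasing order. All partial sums lie in $\F$, and the cost is $O(R)$.

It remains to give a circuit on these digits. It computes $S$, $s$, and the remainder $S-s$, whose magnitude is at most $nM$. For $i=1,\dots,m$, it obtains $t_i$ by clamping the remainder to $[-M,M]$ and truncating to $P$ significant bits, and then subtracts $t_i$ from the remainder. After at most $n$ steps, the remainder has magnitude below $M\le2^R$. Each later step clears its $P$ leading bit positions, so it ends at $0$. There are $O(n+R)$ additions, comparisons, and roundings of $O(R+\log n)$-bit integers, each of which has a linear-size circuit. The bound follows.
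\end{proof}

\section{Analysis of Unsigned Formats}
\label{sec:unsigned}

Throughout this section, the format is unsigned. Since $t\ge0$, a robust EFT must return as $s$ the largest element of $\F$ that does not exceed $a+b$. It must therefore undo any upward rounding. On the other hand, clamping at zero is available at every magnitude, so values need not be amplified to $M$.

\subsection{Exact Errors for All Inputs}

We first order the operands. The integer identity $\min(a,b)=a\ominus(a\ominus b)$ fails when the inner subtraction rounds. As in Section~\ref{sec:overflow}, a doubling removes the error.

\begin{lemma}[Exact Sorting]\label{lem:sort}
There is an addition algorithm \alg{Sort} of length $13$, without constants, that returns $x=\max(a,b)$ and $y=\min(a,b)$ in every execution.
\end{lemma}

\begin{proof}
Let $H(a,b)=a\ominus(d\oplus d)$, where $d=a\ominus b$. Put $e=\max(2y-x,0)$. Both $e$ and $y-e$ are multiples of $\ulp(y)$ in $[0,y]$, so they lie in $\F$. Also $x-e\in\F$: it equals $x$ if $2y\le x$, and otherwise it equals $2(x-y)<x$, with $x-y\in\F$.

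Clearly $H(y,x)=y$. We claim that $H(x,y)=e$. If $2y\le x$, then $d\ge x/2$, so $d\oplus d\ge x$ and $H(x,y)=0$. Otherwise, all three operations are exact and $H(x,y)=2y-x$.

Compute $A=H(a,b)$, $B=H(b,a)$, and $D=B\ominus A$. As $\{A,B\}=\{e,y\}$, we have $A\oplus D=y$ and $B\ominus D=e$. One of $a\ominus A$ and $b\ominus B$ is $0$ and the other is $x-e$. Thus $\bigl((a\ominus A)\oplus(b\ominus B)\bigr)\oplus e=x$. The length is $6+1+2+4=13$.
\end{proof}

Suppose that the sum has been rounded up across a gap of length $\gamma$. Subtracting less than $\gamma$ may have no effect, and subtracting more may go too far. We therefore start from a power of two that is at most $\gamma$, produced by a subroutine \alg{Seed}, and double it until the sum moves.

\begin{definition}[\alg{UnsignedSum}]
Fix an addition algorithm \alg{Seed} and an integer $T\ge1$. Given $a,b\in\F$, compute the outputs $s$ and $t$ as follows, with the loop unrolled.
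\begin{align*}
&(x,y)\leftarrow\alg{Sort}(a,b),\qquad s\leftarrow x\oplus y,\qquad \rho\leftarrow(s\ominus x)\ominus y,\qquad q\leftarrow\alg{Seed}(\rho),\\
&\textbf{repeat $T$ times:}\quad s'\leftarrow s\ominus q,\quad q'\leftarrow q\ominus(s\ominus s'),\quad q\leftarrow q'\oplus q',\quad s\leftarrow s',\\
&\textbf{finally:}\quad t\leftarrow y\ominus(s\ominus x).
\end{align*}
Its length is $18+4T$ plus the length of \alg{Seed}.
\end{definition}

\begin{lemma}[Undoing an Upward Rounding]\label{lem:descend}
Suppose that \alg{Seed} always maps $0$ to $0$. Suppose also that, for every gap length $\gamma\ge2$ of $\F$, it always maps $\F\cap[2^{-P}\gamma,\gamma]$ to powers of two in $[2^{1-T}\gamma,\gamma]$. Then \alg{UnsignedSum} is a robust EFT.
\end{lemma}

\begin{proof}
Let $s_0$ be the initial value of $s$. By Lemma~\ref{lem:one}(a), $\rho\in\Pi(s_0-x-y)$. If $s_0\le x+y$, then $\rho=q=0$ and the loop changes nothing.

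Otherwise, $x+y$ lies strictly inside a gap $[s_0-\gamma,s_0]$ with $\gamma\ge2$. Then $x\le s_0-\gamma$ and $0<s_0-x-y<\gamma$. If $y\le\gamma/2$, then $s_0-x-y\ge\gamma/2$. If $y>\gamma/2$, then $s_0-x-y$ is a positive multiple of $\ulp(y)\ge2^{-P}\gamma$. In both cases it is at least $\max(1,2^{-P}\gamma)\in\F$. Hence $2^{-P}\gamma\le\rho\le\gamma$, and initially $q=2^{-i}\gamma$ with $0\le i<T$.

Consider a round that starts with $s=s_0$ and a power of two $q\le\gamma$. Then $s'\in\{s_0,s_0-\gamma\}$. If $s'=s_0$, then $q<\gamma$, and the round doubles $q$. If $s'=s_0-\gamma$, then $q'=q\ominus\gamma=0$, and later rounds change nothing. The second outcome is forced when $q=\gamma$, so it occurs within $i+1\le T$ rounds.

In all cases, the loop ends with $s\in\Pi(x+y)$ and $x\le s\le x+y$. Both $s-x$ and $y-(s-x)$ are multiples of $\ulp(y)$ in $[0,y]$, so the last two operations are exact.
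\end{proof}

To obtain a seed, we adapt the \alg{NextPowerTwo} idea of Rump, Ogita, and Oishi~\cite{rump}, which combines a number with a scaled copy of itself under round-to-nearest. Compute $B=2^{P-1}\rho$ by $P-1$ doublings, and put
\[
\alg{Pow}(\rho)=B\ominus(B\ominus\rho).
\]
This takes $P+1$ operations and maps $0$ to $0$. Under arbitrary rounding, we have to apply it twice.

\begin{lemma}[Extracting a Power of Two]\label{lem:pow}
Let $P\ne2$, let $\gamma\ge2$ be a gap length of $\F$, and let $\rho\in\F\cap[1,\gamma]$. Let $u$ be the largest power of two with $u\le\rho$. In every execution, $\alg{Pow}(\alg{Pow}(\rho))$ is a power of two in $[u,\gamma]$.
\end{lemma}

\begin{proof}
The doublings are exact because $2^{P-1}\gamma<M$. Write $B=mu$, where $m$ is an integer with $2^{P-1}\le m<2^P$. If $\rho=u$, then $B-\rho=(m-1)u\in\F$, so $\alg{Pow}(\rho)=\rho$. Thus \alg{Pow} fixes the powers of two in $[1,\gamma]$, which settles $P=1$.

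Now let $P\ge3$ and $u<\rho<2u\le\gamma$. If $m\ge2^{P-1}+2$, then $B-2u$ and $B-u$ are consecutive values enclosing $B-\rho$. Hence $\alg{Pow}(\rho)\in\{u,2u\}$.

If $m=2^{P-1}+1$, then $\rho=u+2^{1-P}u$ is an integer, so $u\ge4$. The number $B-\rho$ lies in the gap below $B-u=2^{P-1}u$, which has length $u/2$. Hence $\alg{Pow}(\rho)\in\{u,3u/2\}$. For the argument $3u/2$, we have $m=2^{P-1}+2^{P-2}\ge2^{P-1}+2$, so the second application returns $u$ or $2u$.
\end{proof}

\begin{theorem}[Robust Unsigned EFT]\label{thm:unsigned}
Every unsigned format has a robust EFT of length $4N+24$. If $P\ne2$, it has one of length $6P+24$ that uses no constants. If $P=2$, it has one of length at most $21\lceil\sqrt N\,\rceil+30$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:descend} with three seeds. For the first claim, take $\alg{Seed}(\rho)=1\ominus(1\ominus\rho)=\min(\rho,1)$ and $T=N+1$. For the second, take $\alg{Seed}(\rho)=\alg{Pow}(\alg{Pow}(\rho))$ and $T=P+1$. This seed is valid by Lemma~\ref{lem:pow}, since $\rho\ge2^{-P}\gamma$ implies $u\ge2^{-P}\gamma$.

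For the third claim, we may assume $N\ge1$. Put $k=\lceil\sqrt N\,\rceil$, and use the constants $c=2^{ik}$ for $0\le i\le\lfloor N/k\rfloor$. There are at most $k+1$ of them. For each $c$, double $c\ominus\rho$ twice and subtract the result from $c$. If $\rho\ge c$, these four operations return $c$. If $\rho<c$, then $c\ominus\rho\ge\max(1,c/4)$, so they return $0$. Let \alg{Seed} return the maximum $q$ of these results, using at most $k$ calls to \alg{Sort}.

If $\rho=0$, then $q=0$. If $\gamma/4\le\rho\le\gamma$, then $q$ is a power of two with $2^{-k}\rho<q\le\rho$, so $2^{-k-1}\gamma\le q\le\gamma$. Thus $T=k+2$ suffices, and the length is at most $18+4(k+2)+4(k+1)+13k=21k+30$.
\end{proof}

\subsection{Lower Bounds}

The required output jumps at each representable value of $a+b$. Short algorithms cannot produce large jumps, because two nearby results can always be rounded without moving them further apart.

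\begin{theorem}[Unsigned Lower Bound]\label{thm:lipschitz}
Every robust EFT for an unsigned format has length $L\ge\min(P,N)$.
\end{theorem}

\begin{proof}
For reals $r\le r'$, there are $v\in\Pi(r)$ and $v'\in\Pi(r')$ with $|v-v'|\le r'-r$. Indeed, clamping does not increase distances. If $[\bar r,\bar r']$ contains an element of $\F$, round $\bar r$ up and $\bar r'$ down. Otherwise, round both to the same value.

Let $j=\min(P,N)$, and assume $j\ge1$. The gap above $a=2^{P+j-1}$ has length $2^j$, and both $2^j-1$ and $2^j$ lie in $\F$. Run the algorithm on $(a,2^j-1)$ and $(a,2^j)$ side by side, rounding as above. The inputs differ by at most $1$, so after $k$ operations all corresponding values differ by at most $2^k$. The required sums are $a$ and $a+2^j$. Hence $L\ge j$.
\end{proof}

The exclusion of $P=2$ from Lemma~\ref{lem:pow} reflects a real obstacle. The values $2,3,4,6,8,12,\dots$ alternate between powers of two and multiples of $3$. An inexact result in range can therefore always be rounded to a multiple of $3$, and only a constant of similar magnitude can break this divisibility.

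\begin{theorem}[Lower Bound at Precision Two]\label{thm:two}
Every robust EFT for an unsigned format with $P=2$ has length $L>\sqrt{N/8}-1$.
\end{theorem}

\begin{proof}
As $(2L+1)(4L+6)<8(L+1)^2$, it suffices to rule out $(2L+1)(4L+6)\le N$. Assume this inequality. At most $2L$ constants occur as operands. Hence there are integers $\lambda\ge0$ and $\mu=\lambda+4L+6\le N$ such that none of them lies in $(2^\lambda,2^\mu)$.

Put $\kappa=\lambda+2L+2$, and take the inputs $a=3\cdot2^\kappa$ and $b=3\cdot2^{\kappa-1}$. The required output is $s=2^{\kappa+2}$. At stage $i\in\{0,\dots,L\}$, call a value $v\in\F$
\begin{itemize}
\item \emph{small} if $v\le2^{\lambda+i}$;
\item \emph{medium} if $2^{\kappa-i}\le v\le2^{\kappa+2+i}$ and $3$ divides $v$;
\item \emph{large} if $v\ge2^{\mu-i}$.
\end{itemize}
Each class grows with $i$. For $i<L$, if $v'<v$ belong to different classes, then $v'\le2^{2i-2L-2}v\le v/16$. At stage $0$, the inputs are medium and every constant operand is small or large.

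We construct an execution in which the result of operation $i+1$ belongs to a class at stage $i+1$. A nonpositive real result gives $0$, which is small. For a positive real result, there are three cases.

\emph{The operands belong to different classes.} The real result is $v\pm v'$ with $v'\le v/16$. The gaps adjacent to $v$ have length at least $v/4$, so we may return $v$.

\emph{Both operands are small, or both are large.} In the first case, the result is at most $2^{\lambda+i+1}$. In the second, the operands are multiples of $2^{\mu-i-1}$, so the result is at least $2^{\mu-i-1}$.

\emph{Both operands are medium.} The operands are multiples of both $3$ and $2^{\kappa-i-1}$. The real result is thus a multiple of $3$ in $[2^{\kappa-i-1},2^{\kappa+i+3}]$, an interval with endpoints in $\F$. If it is representable, it is medium at stage $i+1$. Otherwise, it lies in a gap of length at least $2$, and we return the endpoint divisible by $3$.

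The output $s$ of an EFT cannot be a constant, so in this execution it belongs to a class at stage $L$. But $2^{\kappa+2}$ is not divisible by $3$, and $\lambda+L<\kappa+2<\mu-L$. This is a contradiction.
\end{proof}

Theorems~\ref{thm:unsigned}, \ref{thm:lipschitz}, and~\ref{thm:two} prove parts (b) and (c) of Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}

Error-free addition goes back to M{\o}ller~\cite{moller}, Knuth~\cite{knuth}, and Dekker~\cite{dekker}. Boldo, Graillat, and Muller~\cite{bgm} analyzed the classical algorithms when each operation may use a different faithful rounding. They showed that the computed correction remains accurate, although it need not be exact. Later work~\cite{yang,jz,odd} gives conditions on the operands under which \alg{FastTwoSum} is exact for faithful modes. We impose no such conditions and instead change the algorithm.

The nearest result to ours is the overflow theorem of Chang et al.~\cite{flops}. Park, Lim, and Nagarakatte~\cite[Lemma~4]{odd} showed that the overflow error is representable under round-to-odd, and observed that this holds for any saturating mode. Gao and Baidoo~\cite{gao} proved that \alg{TwoSum} is an EFT for all operands in Dekker's number system, which clamps on overflow, but they assume round-to-nearest. The example after Definition~\ref{def:overflow} shows that their conclusion does not extend to arbitrary rounding.

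Priest's EFT~\cite{priest} works in any faithful arithmetic, barring overflow and underflow, and has constant length. It uses comparisons and branches, and is the cheaper choice where these are available. \alg{SignedSum} borrows its strategy. Forming masks and minima by saturation is folklore in integer arithmetic, where no rounding interferes, and the Boolean encoding in Corollary~\ref{cor:many} is the usual one by truncated addition.

Kornerup et al.~\cite{kornerup} studied the minimality of \alg{TwoSum} among branch-free addition algorithms under round-to-nearest. Our lower bounds concern unspecified rounding and grow with the format. The expansion of an output in its local rounding errors, used in Lemma~\ref{lem:affine}, is classical; see Linnainmaa~\cite{linnainmaa}.

\section{Conclusion}
\label{sec:conclusion}

In saturating P3109 arithmetic, additions and subtractions alone can produce a faithful sum and its exact error for every pair of finite values, in every format, and under every choice of rounding modes. We determined the cost up to a constant factor for all unsigned formats and for signed formats with $N\ge2P$. For signed formats with $N>P$, the task is impossible under IEEE-754 overflow.

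We have not determined the optimal length for all signed formats with $N<2P$, nor whether seven operations are necessary in Theorem~\ref{thm:overflow}. Checking these proofs in the Lean model of~\cite{flops} would be a natural next step.

\begin{thebibliography}{99}

\bibitem{bgm} S.~Boldo, S.~Graillat, and J.-M.~Muller. On the robustness of the 2Sum and Fast2Sum algorithms. \emph{ACM Transactions on Mathematical Software}, 44(1), 2017.

\bibitem{flops} T.-C.~Chang, S.~Park, J.~Lim, and S.~Nagarakatte. FLoPS: Semantics, operations, and properties of P3109 floating-point representations in Lean. arXiv:2602.15965, 2026.

\bibitem{dekker} T.~J.~Dekker. A floating-point technique for extending the available precision. \emph{Numerische Mathematik}, 18:224--242, 1971.

\bibitem{novel} A.~Fitzgibbon, C.~M.~Wintersteiger, and J.~Sarnoff. Novel aspects of IEEE SA P3109 arithmetic formats for machine learning. arXiv:2606.04028, 2026.

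\bibitem{gao} L.~Gao and F.~Baidoo. Dekker's floating point number system and compensated summation algorithms. arXiv:2602.19452, 2026.

\bibitem{p3109} IEEE P3109 Working Group. \emph{Interim Report on Binary Floating-point Formats for Machine Learning}, 2026.

\bibitem{jz} C.-P.~Jeannerod and P.~Zimmermann. FastTwoSum revisited. In \emph{IEEE Symposium on Computer Arithmetic}, 2025.

\bibitem{knuth} D.~E.~Knuth. \emph{The Art of Computer Programming, Volume 2: Seminumerical Algorithms}. Addison-Wesley, 1969.

\bibitem{kornerup} P.~Kornerup, V.~Lef\`evre, N.~Louvet, and J.-M.~Muller. On the computation of correctly rounded sums. \emph{IEEE Transactions on Computers}, 61(3):289--298, 2012.

\bibitem{linnainmaa} S.~Linnainmaa. Taylor expansion of the accumulated rounding error. \emph{BIT}, 16:146--160, 1976.

\bibitem{moller} O.~M{\o}ller. Quasi double-precision in floating point addition. \emph{BIT}, 5:37--50, 1965.

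\bibitem{odd} S.~Park, J.~P.~Lim, and S.~Nagarakatte. Odd but error-free FastTwoSum: More general conditions for FastTwoSum as an error-free transformation for faithful rounding modes. arXiv:2601.17198, 2026.

\bibitem{priest} D.~M.~Priest. Algorithms for arbitrary precision floating point arithmetic. In \emph{IEEE Symposium on Computer Arithmetic}, 1991.

\bibitem{rump} S.~M.~Rump, T.~Ogita, and S.~Oishi. Accurate floating-point summation part I: Faithful rounding. \emph{SIAM Journal on Scientific Computing}, 31(1):189--224, 2008.

\bibitem{sterbenz} P.~H.~Sterbenz. \emph{Floating-Point Computation}. Prentice-Hall, 1974.

\bibitem{yang} Y.~Yang, X.~Lyu, S.~He, X.~Lu, J.~Qi, and Z.~Li. On the robustness of double-word addition algorithms. arXiv:2404.05948, 2024.

\end{thebibliography}

\end{document}
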